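# The sharp modulus of continuity for comparison of second-order PDEs on the Wasserstein space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayraktar, Ekren and Zhang proved a comparison principle for second-order equations on $\mathcal P_2(\mathbb R^d)$ when one semisolution is Lipschitz in a Fourier–Wasserstein metric, and noted that any Sobolev index $\lambda>d/2+2$ suffices. We determine how far this hypothesis can be weakened for Hamiltonians that satisfy a $C^k$ structure condition in the measure for every $k$. For bounded semisolutions that are uniformly continuous in time, a concave modulus $\varpi$ in the metric of index $\lambda$ guarantees comparison throughout this class if and only if $\liminf_{r\downarrow0}\varpi(r)\,r^{-2/(\lambda-d/2)}=0$. Necessity follows from one equation in each dimension: a bounded, elliptic, nonlocal perturbation of the heat equation with idiosyncratic and common noise. Its Hamiltonian also satisfies the assumptions of Bayraktar, Ekren and Zhang. It has a continuum of solutions with the same terminal value, all Lipschitz for $\lambda=d/2+2$.

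## 1. Introduction

This paper asks how regular a semisolution must be for comparison to hold for

$$-\partial_tv=h\big(t,\mu,D_\mu v(\cdot),D_{x\mu}v(\cdot),\mathcal Hv\big),\qquad (t,\mu)\in[0,T)\times\mathcal P_2(\mathbb R^d),\tag{1.1}$$

where $\mathcal Hv$ is the Hessian of $v$ along translations of $\mu$. Bayraktar, Ekren and Zhang [4, Theorem 3.2] proved comparison when one semisolution is Lipschitz in a Fourier–Wasserstein metric $\rho_\lambda$. They use $\lambda=d+7$, and observe in [4, Remark 2.1] that $\lambda>d/2+2$ is enough.

Put $s=\lambda-d/2$. We show that the critical modulus is exactly $\rho_\lambda^{2/s}$. We work with a structure condition $(\mathrm A_k)$, which bounds the dependence of $h$ on $\mu$ through $C^k$ norms. It requires neither convexity nor nondegeneracy. Our results have the following consequences.

- Under $(\mathrm A_k)$, Hölder continuity of one semisolution with exponent $\gamma$ suffices whenever $\gamma\min\{s,k+2\}>2$. For the metric of [4] and $k=1$, this lowers the exponent from $1$ to any $\gamma>2/3$.
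- The index $d/2+2$ is optimal in every dimension. At $\lambda=d/2+2$, uniqueness fails even among Lipschitz solutions.
- Over the class of Hamiltonians satisfying every $(\mathrm A_k)$, comparison holds if and only if $\gamma s>2$. For the metric of [4] the threshold is $4/(d+14)$, and it is not attained.

The threshold reflects parabolic scaling. Rearranging a cluster of diameter $r$ while preserving its low moments costs about $r^s$ in $\rho_\lambda$, and diffusion acts on that cluster in time $r^2$.

The example uses a robust version $N(\mu)$ of the variance, which vanishes on measures with large atoms. Its derivative $D_{x\mu}N$ is bounded but oscillates on a length scale that shrinks to zero near such measures. The Hamiltonian detects this oscillation and responds with a drift that lowers the variance at a constant rate. Information is thus carried to the set of measures with large atoms, where the viscosity inequalities leave room for many boundary values. The main difficulty is to make the Hamiltonian both elliptic and regular in $\mu$ to every order.

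We now discuss related work. Doubling variables with a Fourier metric, under a Lipschitz hypothesis, is due to Soner and Yan [13]. The hypothesis has since been removed under additional structure. Daudin, Jackson and Seeger [9] treat semilinear equations on the torus with nondegenerate noise. Bayraktar, Ekren, He and Zhang [2, 3] treat semicontinuous solutions under a different continuity condition on the Hamiltonian, which [2] verifies by commutator estimates. Bellman equations can be handled by particle approximation [1, 6]. These results give sufficient conditions. We are not aware of an earlier lower bound on the regularity needed in the metrics $\rho_\lambda$.

Several ideas are borrowed. We separate the mean from the centered measure as in [4, 11], and we use Stegall's principle [14], for which a Wasserstein version appears in [5]. Building a Hamiltonian that separates superjets from subjets goes back at least to Deville and El Haddad [10] in Hilbert space, and was recently used by Tran and Yu [15] in finite dimension. The formula for $N$ is modeled on Huber's concomitant scale estimates [12].

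Section 2 fixes the metrics and derivatives, and Section 3 states the results. Section 4 contains two auxiliary lemmas. Comparison is proved in Section 5 and the example is constructed in Section 6.

**Notation.** We write $\mathcal P_2=\mathcal P_2(\mathbb R^d)$ and give it the $W_2$ topology. The mean, covariance, second moment and characteristic function of $\mu$ are $m(\mu)$, $V(\mu)$, $M_2(\mu)$ and $\hat\mu$. Its centered version is $\mathcal S_0\mu=(I-m(\mu))_\sharp\mu$. We set $\|f\|_{\mathfrak q}=\sup_x|f(x)|/(1+|x|^2)$. The arguments $f,g$ of $h$ are continuous functions with finite $\|\cdot\|_{\mathfrak q}$. A *modulus* is a nonzero, continuous, concave, nondecreasing function on $[0,\infty)$ that vanishes at $0$.

## 2. Metrics and derivatives

### 2.1. Metrics

For $\lambda>d/2$ let $s=\lambda-d/2$ and

$$\rho_\lambda^2(\mu,\nu)=|m(\mu)-m(\nu)|^2+|V(\mu)-V(\nu)|^2+\frac1{(2\pi)^d}\int\frac{|\widehat{\mathcal S_0\mu}-\widehat{\mathcal S_0\nu}|^2(\xi)}{(1+|\xi|^2)^\lambda}\,d\xi .$$

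The metric $\rho_F$ of [4] is $\rho_{d+7}$. We say that $u$ *has modulus $\varpi$ in $\rho_\lambda$* if $|u(t,\mu)-u(t,\nu)|\le C\varpi(\rho_\lambda(\mu,\nu))$ for some $C$ and all $t,\mu,\nu$.

For an integer $k\ge1$ put $[\psi]_k=\max_{1\le j\le k}\|D^j\psi\|_\infty$, and define the Zolotarev-type metric

$$\mathbf d_k(\mu,\nu)=\sup\Big\{\int\psi\,d(\mu-\nu):\ \psi\in C^\infty,\ [\psi]_k\le1\Big\}.$$

Thus $\mathbf d_1=W_1$. For $1\le j\le n$ we have

$$\mathbf d_j\le C\big(\mathbf d_n^{\,j/n}+\mathbf d_n\big).\tag{2.1}$$

To see this, convolve $\psi$, with $[\psi]_j\le1$, at scale $\epsilon\le1$ with a kernel whose moments of orders $1,\dots,j$ vanish. The uniform error is at most $C\epsilon^j$, and the result has $[\,\cdot\,]_n\le C\epsilon^{j-n}$. Now take $\epsilon=\min\{1,\mathbf d_n^{1/n}\}$.

### 2.2. Test functions

We use the partially $C^2$-regular functions of [4]. A function $\varphi$ on $[0,T]\times\mathcal P_2$ is a *test function* if:

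- the map $(t,z,\mu)\mapsto\varphi(t,(I+z)_\sharp\mu)$ is continuous and is $C^{1,2}$ in $(t,z)$;
- the linear derivative $\frac{\delta\varphi}{\delta\mu}$, its $x$-gradient $D_\mu\varphi$ and its $x$-Hessian $D_{x\mu}\varphi$ are jointly continuous and grow at most quadratically in $x$.

The partial Hessian is $\mathcal H\varphi=D_z^2\,\varphi(t,(I+z)_\sharp\mu)|_{z=0}$.

## 3. Viscosity solutions and main results

An upper semicontinuous $u$ is a *subsolution* of (1.1) if

$$-\partial_t\varphi\le h(t,\mu,D_\mu\varphi,D_{x\mu}\varphi,\mathcal H\varphi)$$

whenever $\varphi$ is a test function and $u-\varphi$ has a local maximum at $(t,\mu)$ with $t<T$. Supersolutions and solutions are defined in the usual way.

We call $h$ *elliptic* if it is nondecreasing in $X$ and does not decrease when $(D\psi,D^2\psi)$ is added to $(f,g)$, for any $\psi\ge0$ vanishing on $\operatorname{supp}\mu$. This is the property that makes classical solutions viscosity solutions.

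**Assumption $(\mathrm A_k)$.**

(i) There is a constant $L_h$ such that

$$|h(t,\mu,f,g,X)-h(t,\mu,f',g',X')|\le L_h(1+M_2(\mu))\big(\|f-f'\|_{\mathfrak q}+\|g-g'\|_{\mathfrak q}+|X-X'|\big).$$

(ii) For every $R$ there is a modulus $\omega_R$ such that

$$h(t,\mu,D\phi,D^2\phi,X)-h(t',\nu,D\phi,D^2\phi,Y)\le\omega_R\Big(\big(1+|D\phi(0)|+\|D^2\phi\|_{C^k}\big)\big(|t-t'|+\mathbf d_k(\mu,\nu)\big)\Big)$$

whenever $\phi\in C^\infty$, $\|D^2\phi\|_{C^k}<\infty$, $X\le Y$ and $M_2(\mu),M_2(\nu)\le R$.

**Remark 3.1.** Part (i) is the Lipschitz condition of [4]. Part (ii) is a form of the classical bound $\omega((1+|p|)|x-y|)$. Some quantitative condition is needed, since continuity of the coefficients does not give uniqueness even for finite-dimensional transport equations [8].

Assumption $(\mathrm A_1)$ holds for $h=\int F(t,x,\mu,f(x),g(x),X)\,\mu(dx)$ if $F$ is Lipschitz (with $W_1$ in $\mu$) and nondecreasing in $X$. Assumption $(\mathrm A_k)$ holds for Bellman and Isaacs operators of the form in [4, Section 4] if the running cost, $\sigma$, $b$ and $x\otimes b$ are uniformly bounded in $C^k$ and $\tilde\sigma$ is bounded. Unlike [4], we do not allow the common noise volatility to depend on $\mu$, and we omit the extra variable $y$.

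### 3.1. Comparison

**Theorem 3.1.** *Let $h$ satisfy $(\mathrm A_k)$, let $0<s<k+2$, and let $\varpi$ be a modulus with*

$$\liminf_{r\downarrow0}\frac{\varpi(r)}{r^{2/s}}=0.\tag{3.1}$$

*Let $u$ be a subsolution and $v$ a supersolution of (1.1). Assume that $u$ and $-v$ are bounded above and uniformly continuous in $t$, uniformly in $\mu$, and that one of them has modulus $\varpi$ in $\rho_\lambda$. If $u(T,\cdot)\le v(T,\cdot)$, then $u\le v$.*

Since $\rho_\lambda$ decreases as $\lambda$ increases, the theorem applies to $\varpi(r)=r^\gamma$, $\gamma\le1$, whenever $\gamma\min\{s,k+2\}>2$.

### 3.2. Non-uniqueness at the critical modulus

**Theorem 3.2.** *Let $d\ge1$ and $T>0$. There exist a bounded function $H(\mu,g)$, a function $N:\mathcal P_2\to[0,1]$ and $\epsilon_0>0$ with the following properties.*

*(a) The Hamiltonian*

$$h(\mu,g,X)=\int\operatorname{Tr}g\,d\mu+\operatorname{Tr}X+H(\mu,g)\tag{3.2}$$

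*is continuous and elliptic. It satisfies $(\mathrm A_k)$ for every $k\ge1$, and it satisfies [4, Assumption 3.1].*

*(b) For every $\lambda>d/2$, we have $|N(\mu)-N(\nu)|\le C_\lambda\,\rho_\lambda(\mu,\nu)^{\min\{1,2/s\}}$.*

*(c) If $\kappa\in C^\infty(\mathbb R)$ vanishes on $(-\infty,0]$ and $|\kappa'|\le\epsilon_0$, then*

$$v_\kappa(t,\mu)=N(\mu)+\kappa\Big(\frac{T-t}{8T}-\operatorname{Tr}V(\mu)\Big)$$

*is a bounded viscosity solution of (1.1) with terminal value $N$.*

Each $v_\kappa$ is Lipschitz in time and has the modulus in (b). Functions $\kappa$ that differ on $[0,1/8]$ give different solutions, and $v_0=N$ is stationary.

**Corollary 3.1.** *Fix $\lambda>d/2$ and a modulus $\varpi$. Consider bounded semisolutions, uniformly continuous in time, one of which has modulus $\varpi$ in $\rho_\lambda$. Comparison holds for these, for every $h$ satisfying all the $(\mathrm A_k)$, if and only if (3.1) holds.*

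*Proof.* Sufficiency is Theorem 3.1 with $k>s-2$. Suppose (3.1) fails. Then $\varpi(r)\ge cr^{2/s}$ near $0$, and concavity gives $\varpi(r)\ge cr$ near $0$. Hence every $v_\kappa$ has modulus $\varpi$ in $\rho_\lambda$. ∎

The example also shows that the noise terms in (3.2) need not propagate Fourier–Wasserstein regularity; compare [4, Remark 3.3(iv)].

**Corollary 3.2.** *There is a bounded terminal value, Lipschitz in every $\rho_\lambda$, for which (3.2) has no bounded solution that is uniformly continuous in time and has a modulus satisfying (3.1) for some $\lambda$. In particular it has no such solution that is $\rho_F$-Lipschitz.*

*Proof.* Take $\kappa$ with $\kappa(1/8)>4\eta>0$. In the definition (6.1) of $N$, restrict $\tau$ to $[\eta,1]$. The resulting function is within $2\eta$ of $N$, and is Lipschitz in every $\rho_\lambda$ by (6.4). A solution $w$ as in the statement would satisfy $v_\kappa-2\eta\le w\le N+2\eta$ by Theorem 3.1. This is impossible at $(0,\delta_0)$. ∎

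**Remark 3.2.** The function $H$ is nonlocal and built from minima and maxima. We make no claim of non-uniqueness for Bellman equations. If only one $(\mathrm A_k)$ is assumed, our Hölder threshold is sharp for $s\le k+2$. For $s>k+2$ the range $2/s<\gamma\le2/(k+2)$ remains open.

## 4. Auxiliary results

We use Stegall's theorem [14] in the following form. If $F$ is bounded and upper semicontinuous on a closed ball of $\ell^1$, then there are $c\in\ell^\infty$ of arbitrarily small norm such that every maximizing sequence of $F+\langle c,\cdot\rangle$ converges in $\ell^1$.

**Lemma 4.1.** *Let $\mathcal C\subset[0,T]\times\mathcal P_2$ be closed and nonempty, with bounded second moments. Let $G$ be upper semicontinuous and bounded above on $\mathcal C$. For each $\eta>0$ there is a smooth $\psi$ with $|D^j\psi(x)|\le\eta(1+|x|)^{2-j}$ for $j=0,1,2$, such that $G+\int\psi\,d\mu$ attains its maximum on $\mathcal C$.*

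*Proof.* Take a smooth dyadic partition of unity $(\zeta_i)$. Set $\chi_i=(1+|x|^2)\zeta_i$ and $J\mu=(\int\chi_i\,d\mu)_i\in\ell^1$. On a ball containing all $J\mu$ with $(t,\mu)\in\mathcal C$, let $F$ be the upper semicontinuous envelope of

$$a\mapsto\max\big\{\sup\nolimits_{\mathcal C}G-1,\ \sup\{G(t,\mu):(t,\mu)\in\mathcal C,\ J\mu=a\}\big\}.$$

Choose a small $c$ by Stegall's theorem and put $\psi=\sum c_i\chi_i$. If $(t_j,\mu_j)$ is a maximizing sequence for $G+\int\psi\,d\mu$, then $J\mu_j$ is one for $F+\langle c,\cdot\rangle$, so it converges in $\ell^1$. The second moments of $\mu_j$ are therefore uniformly integrable. A subsequence converges in $W_2$, and its limit is a maximizer. ∎

Let $Z=(Z_1,\dots,Z_J)$ consist of the coordinates of $m(\mu)$, the entries of $V(\mu)$, and finitely many functionals $\int\phi_j\,d\mathcal S_0\mu$ with $\phi_j$ smooth and $[\phi_j]_3<\infty$. The entries of $V$ are of this form with $\phi_j$ quadratic. All these functionals except the mean are translation invariant, and

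$$D_\mu Z_j(\mu)(x)=D\phi_j(x-m(\mu))-\int D\phi_j\,d\mathcal S_0\mu.\tag{4.1}$$

**Lemma 4.2.** *Let $h$ satisfy $(\mathrm A_k)$(i) and let $u$ be a subsolution that is bounded above. Fix $c\in\mathbb R$, and let $U$ be the upper semicontinuous envelope on $\mathbb R^{1+J}$ of*

$$\zeta\mapsto\max\big\{c,\ \sup\{u(t,\mu):(t,Z(\mu))=\zeta\}\big\}.$$

*Suppose that $U(\hat\zeta)>c$, that the time coordinate of $\hat\zeta$ is less than $T$, and that $((b,p),\mathbb X)\in\bar J^{2,+}U(\hat\zeta)$. Then there are $(t_i,\mu_i)$ with $(t_i,Z(\mu_i))\to\hat\zeta$, $u(t_i,\mu_i)\to U(\hat\zeta)$ and*

$$-b\le h(t_i,\mu_i,f_{\mu_i},Df_{\mu_i},X)+o(1).$$

*Here $f_\mu=\sum_jp_jD_\mu Z_j(\mu)$, and $X$ is the block of $\mathbb X$ corresponding to the mean.*

*Proof.* By a diagonal argument and (i), it suffices to treat a jet in $J^{2,+}U(\hat\zeta)$. Choose $\varphi\in C^2$ with this jet such that $U-\varphi$ has a strict maximum at $\hat\zeta$ over a small closed ball $\mathcal B$. The set $\mathcal C=\{(t,Z(\mu))\in\mathcal B\}$ is closed and has bounded second moments. On it, the supremum of $u-\varphi(t,Z(\mu))$ is $(U-\varphi)(\hat\zeta)$.

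Apply Lemma 4.1 with $\eta\to0$. The perturbed maximizers form a maximizing sequence, which gives the two convergences. They are eventually local maximizers in $[0,T)\times\mathcal P_2$. Test the equation with $\varphi(t,Z(\mu))-\int\psi\,d\mu$ and use (i). The partial Hessian of $\varphi(t,Z(\mu))$ is the mean block of $D^2\varphi$, because the other coordinates are translation invariant. ∎

## 5. Proof of the comparison result

We penalize with a smooth finite-dimensional approximation of $\mathbf d_{k+2}$. This controls the test function in $C^{k+2}$, as $(\mathrm A_k)$ requires, and reduces Ishii's lemma to its Euclidean form.

*Proof of Theorem 3.1.* Replacing $(u,v,h)$ by $(-v,-u,-h(t,\mu,-f,-g,-X))$ if necessary, we assume that $u$ has modulus $\varpi$. Let $C_0>0$ bound $u$ and $-v$ from above, and set $n=k+2$.

*Step 1: Localization.* Let $\chi=e^{\tilde L(T-t)}(1+M_2(\mu))$, and put $u_1=u-\iota\chi$ and $v_1=v+\iota\chi$. The quantities $\|D_\mu\chi\|_{\mathfrak q}$, $\|D_{x\mu}\chi\|_{\mathfrak q}$ and $|\mathcal H\chi|$ are at most $C_de^{\tilde L(T-t)}$. By (i), for large $\tilde L$ the function $u_1$ is a subsolution for $h-\iota$ and $v_1$ is a supersolution for $h$.

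Suppose the conclusion fails, and fix $\iota>0$ with $\sup(u_1-v_1)=2\gamma_0>0$. If $u_1(t,\mu)>v_1(t',\nu)$, then both second moments are at most $R=2C_0/\iota$. Constants below may depend on $\iota$.

*Step 2: The modulus in a dual norm.* Let $\delta(\mu,\nu)$ be the maximum of $\mathbf d_n(\mathcal S_0\mu,\mathcal S_0\nu)$ and the absolute values of the entries of $m(\mu)-m(\nu)$ and $V(\mu)-V(\nu)$. Then

$$|\widehat{\mathcal S_0\mu}-\widehat{\mathcal S_0\nu}|(\xi)\le C\min\{1,\delta(1+|\xi|)^n\}.$$

Since $s<n$, integration gives $\rho_\lambda\le C\delta^{s/n}$ on $\{M_2\le R\}$. On this set $\chi$ is $\rho_\lambda$-Lipschitz, so

$$|u_1(t,\mu)-u_1(t,\nu)|\le C_1\varpi(\delta^{s/n}).$$

Let $\theta\in(0,1)$ be small. By (3.1) there is $r\in(0,\theta)$ with $C_1\varpi(r^s)\le\theta r^2$. Concavity of $\delta\mapsto\varpi(\delta^{s/n})$ then yields

$$|u_1(t,\mu)-u_1(t,\nu)|\le\theta r^2+\theta r^{-k}\delta(\mu,\nu)\qquad\text{on }\{M_2\le R\}.\tag{5.1}$$

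*Step 3: Doubling the variables.* The set $\{\phi:\phi(0)=0,\ [\phi]_n\le1\}$ is totally bounded in $\|\cdot\|_{\mathfrak q}$. We can therefore choose $Z$ as in Section 4, with its additional $\phi_j$ in this set, so that

$$|Z(\mu)-Z(\nu)|_\infty\ge\delta(\mu,\nu)-r^n\qquad\text{on }\{M_2\le R\}.$$

For large $\alpha$, the function $\Phi(w)=\alpha^{-1}\log\sum_j2\cosh(\alpha w_j)$ satisfies $|w|_\infty\le\Phi\le|w|_\infty+r^n$ and $|D\Phi|_1\le1$. Set

$$A=2\theta r^{-k},\qquad P(t,w)=A\Phi(w)+2C_0r^{-2k}t^2,$$

$$\Psi(t,\mu,t',\nu)=u_1(t,\mu)-v_1(t',\nu)-P\big(t-t',Z(\mu)-Z(\nu)\big).$$

Then $\sup\Psi\ge2\gamma_0-2\theta r^2$. Consider a point where $\Psi\ge\sup\Psi-\theta r^2$. For small $\theta$ we have $\Psi\ge\gamma_0$ there, so both second moments are at most $R$ and $|t-t'|\le r^k$. Comparing with $(t,\nu,t',\nu)$ and using (5.1) gives

$$A(\delta-r^n)\le Ar^n+2\theta r^2+\theta r^{-k}\delta .$$

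Hence $\delta\le6r^n$. By (2.1), every such point satisfies

$$|t-t'|+|m(\mu)-m(\nu)|+\mathbf d_k(\mathcal S_0\mu,\mathcal S_0\nu)+\mathbf d_k(\mu,\nu)\le Cr^k.\tag{5.2}$$

Let $U$ and $W$ be the envelopes of Lemma 4.2 for $u_1$ and $-v_1$, with $c=-2C_0$. Both equal $c$ outside a compact set. Thus $U(\zeta)+W(\zeta')-P(\zeta-\zeta')$ attains its maximum at some $(\hat\zeta,\hat\zeta')$. This maximum equals $\sup\Psi$, and $U(\hat\zeta),W(\hat\zeta')>c$.

For small $\theta$, both time coordinates are less than $T$. Otherwise, along a maximizing sequence, $t,t'\ge T-2r^k$. Then (5.1), uniform continuity in time and the terminal inequality give

$$\gamma_0\le7\theta r^2+u(t,\nu)-v(t',\nu)\le o(1)\qquad\text{as }\theta\to0,$$

which is impossible.

*Step 4: Ishii's lemma.* Write $(b,p)=DP(\hat\zeta-\hat\zeta')$, so that $|p|_1\le A$. Since $P$ is $C^2$ and is evaluated at the difference of the variables, [7, Theorem 3.2] gives matrices $\mathbb X\le\mathbb Y$ with

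$$((b,p),\mathbb X)\in\bar J^{2,+}U(\hat\zeta),\qquad((b,p),\mathbb Y)\in\bar J^{2,-}(-W)(\hat\zeta').$$

Apply Lemma 4.2 to $u_1$ and to $-v_1$. We obtain a maximizing sequence $(t_i,\mu_i,t_i',\nu_i)$ of $\Psi$ and matrices $X\le Y$ such that

$$\iota\le h(t_i,\mu_i,f_{\mu_i},Df_{\mu_i},X)-h(t_i',\nu_i,f_{\nu_i},Df_{\nu_i},Y)+o(1).$$

Each $f_\mu$ is the gradient of a smooth function. By (4.1) and (5.2), for large $i$,

$$|f_{\mu_i}(0)|+\|Df_{\mu_i}\|_{C^k}\le CA,\qquad\|f_{\mu_i}-f_{\nu_i}\|_\infty+\|Df_{\mu_i}-Df_{\nu_i}\|_\infty\le CAr^k.$$

Now $Ar^k=2\theta$ and $r^k\le\theta$. So $(\mathrm A_k)$ gives $\iota\le\omega_R(C\theta)+C\theta$. Letting $\theta\to0$ yields a contradiction. ∎

## 6. Construction of the example

We first define $N$ and $H$. We then verify the structure conditions and the viscosity property. Constants may depend on $d$ and $T$, and on $k$ or $\lambda$ where these appear.

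### 6.1. The terminal value

Let $\vartheta(r)=(1+r)e^{-r}$, so that $\vartheta'(r)=-re^{-r}$. For $\tau>0$ set

$$q_\tau(\mu)=\iint e^{-|x-y|^2/\tau}\,d\mu\,d\mu,\qquad p_\tau(\mu)=\partial_\tau(\tau q_\tau)=\iint\vartheta\Big(\frac{|x-y|^2}\tau\Big)d\mu\,d\mu .$$

The function $\tau\mapsto p_\tau$ is nondecreasing, with limit $p_0(\mu)=\sum_x\mu(\{x\})^2$ at zero. Define

$$N(\mu)=\max_{0\le\tau\le1}N_\tau(\mu),\qquad N_\tau(\mu)=\frac\tau2-\frac{\tau^2}2-\tau q_\tau(\mu),\qquad N_0=0.\tag{6.1}$$

Since $\partial_\tau N_\tau=\frac12-\tau-p_\tau$, there is a unique maximizer $\tau_*=\tau_*(\mu)$. It vanishes exactly on

$$\Sigma=\{\mu:\ p_0(\mu)\ge1/2\},$$

and elsewhere it solves $\tau_*+p_{\tau_*}=\frac12$. The residual $\beta_\tau(\mu)=|\tau+p_\tau(\mu)-\frac12|$ satisfies

$$|\tau-\tau_*|+|p_\tau-p_{\tau_*}|\le\beta_\tau,\qquad p_0-\tfrac12\le\beta_\tau.\tag{6.2}$$

The linear derivative of $N_\tau$ and its Hessian are

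$$\phi^\mu_\tau(x)=-2\tau\int e^{-|x-z|^2/\tau}\mu(dz),\qquad g^\mu_\tau=D^2\phi^\mu_\tau,$$

with $\phi^\mu_0=0$ and $g_0^\mu=0$. Using the operator norm for matrices, we have

$$-2\tau\le\phi^\mu_\tau\le0,\qquad|D\phi^\mu_\tau|\le2\sqrt\tau,\qquad|g^\mu_\tau|\le4,\qquad|Dg^\mu_\tau|\le C/\sqrt\tau.\tag{6.3}$$

The maximizer in (6.1) is unique and $N_\tau$ is quadratic in $\mu$. By Danskin's theorem, the right derivative of $N(\mu+\epsilon(\nu-\mu))$ at $\epsilon=0$ is therefore $\int\phi^\mu_{\tau_*}\,d(\nu-\mu)$, also when $\mu\in\Sigma$.

Finally, for $\tau>0$ put

$$n_\tau(\mu)=\int\operatorname{Tr}g^\mu_\tau\,d\mu=\iint\Big(4d-\frac{8|x-y|^2}\tau\Big)e^{-|x-y|^2/\tau}\,d\mu\,d\mu,$$

and let $n_0=4dp_0$ be its limit at zero. Note that $n_0\ne\int\operatorname{Tr}g_0^\mu\,d\mu$ on $\Sigma$. This discontinuity is what allows non-uniqueness.

**Lemma 6.1.** *Theorem 3.2(b) holds, and $0\le n_\tau\le4d$. Moreover, there is $c_0\in(0,1]$, depending only on $d$, with the following properties.*

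*(a) If $\mu\notin\Sigma$, then $n_{\tau_*}+\tau_*\ge c_0$.*

*(b) Suppose that $\mu\in\Sigma$ and that $N-\varphi$ has a local maximum at $\mu$, where $\varphi$ is a test function. Let $\psi=\frac{\delta\varphi}{\delta\mu}(\mu,\cdot)$. Then $\Delta\psi\ge0$ on $\operatorname{supp}\mu$, and*

$$\int\min\{1,\Delta\psi\}\,d\mu\ge c_0,\qquad\int\Delta\psi\,d\mu\ge n_0-C\sqrt{p_0-\tfrac12}.$$

*Proof.* Let $\xi$ be a centered Gaussian vector with covariance $2I$. Then

$$q_\tau=\mathbb E\,|\hat\mu(\xi/\sqrt\tau)|^2,\qquad n_\tau=2\,\mathbb E\big[|\xi|^2|\hat\mu(\xi/\sqrt\tau)|^2\big].$$

In particular $0\le n_\tau\le4d$. For $\tau\le1$, the density $\gamma_\tau$ of $\xi/\sqrt\tau$ satisfies $\int\gamma_\tau^2(z)(1+|z|^2)^\lambda dz\le C\tau^{-s}$. Translation invariance and the Cauchy–Schwarz inequality give

$$|N_\tau(\mu)-N_\tau(\nu)|\le\tau\min\{1,\ C\tau^{-s/2}\rho_\lambda(\mu,\nu)\}.\tag{6.4}$$

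The right side is at most $C\rho_\lambda^{\min\{1,2/s\}}$. This proves Theorem 3.2(b).

(a) If $\tau_*\le\frac14$, then $p_{\tau_*}\ge\frac14$. From $\vartheta(r)\le2e^{-r/2}$ we get $p_\tau\le2\sqrt{q_\tau}$, so $q_{\tau_*}\ge\frac1{64}$. Choose $\epsilon>0$ with $\mathbb P(|\xi|\le\epsilon)\le\frac1{128}$. Then $n_{\tau_*}\ge\epsilon^2/64$.

(b) Perturbing $\mu$ towards $\delta_x$ shows that $\psi\ge\int\psi\,d\mu$ everywhere. So $\psi$ is minimal on $\operatorname{supp}\mu$, and $\Delta\psi\ge0$ there.

Let $Y,Y'$ be independent and uniform on $[-\sqrt3,\sqrt3]^d$. Given a finite set $F$ of atoms of $\mu$, form $\mu_\theta$ by replacing each $\delta_x$, $x\in F$, with the law of $x+\sqrt\theta\,Y$. Integrating the linear derivative along the segment from $\mu$ to $\mu_\theta$ and using Taylor's formula, we get

$$\varphi(\mu_\theta)-\varphi(\mu)=\frac\theta2\sum_{x\in F}\mu(\{x\})\Delta\psi(x)+o(\theta).$$

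Put $P_F=\sum_{x\in F}\mu(\{x\})^2$ and $b(\alpha)=1-\mathbb E\,e^{-|Y-Y'|^2/\alpha}$. Then $q_{\alpha\theta}(\mu_\theta)\to p_0-P_Fb(\alpha)$ as $\theta\to0$. Since $N(\mu)=0$ and $N(\mu_\theta)\ge N_{\alpha\theta}(\mu_\theta)$,

$$\sum_{x\in F}\mu(\{x\})\Delta\psi(x)\ge2\alpha\big(\tfrac12-p_0+P_Fb(\alpha)\big)\qquad\text{for all }\alpha>0.$$

First let $F$ consist of the largest atom. Its mass is at least $p_0\ge\frac12$, so $p_0-P_F\le\frac14$. Fix $\alpha$ with $b(\alpha)\ge\frac78$. The right side is then at least $\alpha/4$, which gives the first inequality in (b).

Next let $F$ exhaust the atoms and use $b(\alpha)\ge2d/\alpha-C/\alpha^2$. We obtain

$$\int\Delta\psi\,d\mu\ge4dp_0-2\alpha(p_0-\tfrac12)-C/\alpha .$$

Optimizing in $\alpha$ gives the second inequality. ∎

### 6.2. The Hamiltonian

Fix

$$L=5d,\qquad\ell=\frac{128d}{c_0},\qquad\epsilon_0=\frac{c_0}{32d},\qquad A=d+\frac1{16T},\qquad B=2A+4d .$$

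For $x\ne y$, with $\omega=(y-x)/|y-x|$, let

$$Q_g(x,y)=2\int_0^1(1-r)\,\omega^\top g(x+r(y-x))\,\omega\,dr .$$

If $g=D^2\phi$, then

$$Q_g(x,y)=2\,\frac{\phi(y)-\phi(x)-D\phi(x)\cdot(y-x)}{|y-x|^2}.\tag{6.5}$$

We need a truncation that is elliptic and also becomes insensitive where $g$ is large. Set

$$a_g^\pm(x)=\sup_{y\ne x}\frac{(\pm Q_g(x,y)-L)_+}{1+|x-y|^4},\qquad\Lambda_g=1+a_g^++a_g^-,$$

$$\langle z\rangle_{g,x}=\frac{[z]+L\big(a^+_g(x)-a^-_g(x)\big)}{\Lambda_g(x)},$$

where $[z]$ is the projection of $z\in\mathbb R$ onto $[-L,L]$. The bracket takes values in $[-L,L]$. It is nondecreasing in $z$ and $a^+$, and nonincreasing in $a^-$. Its partial derivatives in these three variables are bounded by $2L/\Lambda_g(x)$. If $|g|\le5$, then $a_g^\pm=0$ and $\langle z\rangle_{g,x}=[z]$.

For $0<\tau\le1$ let $w_\tau(x,y)=\vartheta(|x-y|^2)-\vartheta(|x-y|^2/\tau)$. Since $1-\vartheta(r)\le\min\{1,r^2/2\}\le\sqrt r$,

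$$0\le w_\tau(x,y)\le\min\big\{\vartheta(|x-y|^2),\ |x-y|/\sqrt\tau\big\},\qquad\iint w_\tau\,d\mu\,d\mu=p_1-p_\tau.\tag{6.6}$$

Define

$$\mathcal D_\tau(\mu,g)=\frac{1}{\max\{\frac14,\,p_1-p_\tau\}}\iint w_\tau(x,y)\,\langle-Q_g(x,y)\rangle_{g,x}\,\mu(dx)\mu(dy).$$

Without the truncation, $\mathcal D_\tau$ generates an attraction between particles at distance at least of order $\sqrt\tau$.

Let $K\ge8B/c_0$ be a large constant, fixed in Section 6.4. With $(\mathbf e_i)$ the standard basis, put

$$\begin{aligned}
E_\tau(\mu,g)&=A\big(\mathcal D_\tau(\mu,g)-\mathcal D_\tau(\mu,g^\mu_\tau)\big)-n_\tau(\mu)+K\sqrt{\beta_\tau(\mu)},\\
G_0(\mu,g)&=K\Big(\int\langle\operatorname{Tr}g(x)\rangle_{g,x}\,\mu(dx)+\tau_*(\mu)-\frac{c_0}2\Big),\\
G_\tau(\mu,g)&=K\Big(\int\Big\langle\sum_{i=1}^dQ_g(x,x+\ell\sqrt\tau\,\mathbf e_i)\Big\rangle_{g,x}\mu(dx)+\beta_\tau(\mu)-\frac{c_0}4\Big).
\end{aligned}$$

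The Hamiltonian is (3.2) with

$$H(\mu,g)=\min\Big\{G_0(\mu,g),\ \inf_{0<\tau\le1}\max\{E_\tau(\mu,g),\,G_\tau(\mu,g)\}\Big\}.\tag{6.7}$$

It is bounded, since $G_0$ is bounded and the $G_\tau$ are uniformly bounded below. The term $G_\tau$ switches off $E_\tau$ unless $\tau$ is of order one or $g$ oscillates on the scale $\sqrt\tau$.

The next lemma will show that, on the derivatives of $v_\kappa$, the infimum in (6.7) selects $\tau=\tau_*$.

**Lemma 6.2.** *For $\tau\in(0,1]$ and $\tau'\in[0,1]$,*

$$|n_\tau-n_{\tau'}|+|\mathcal D_\tau(\mu,g^\mu_\tau)-\mathcal D_\tau(\mu,g^\mu_{\tau'})|\le C|p_\tau-p_{\tau'}|^{1/2}.$$

*Proof.* We may assume $\tau'>0$. The case $\tau'=0$ follows by dominated convergence, (6.3) and (6.5).

For $0\le u\le u'$ let $I=\vartheta(u)-\vartheta(u')=\int_u^{u'}re^{-r}dr\le1$. Splitting the integral at $r=\sqrt I$ gives

$$\int_u^{u'}(1+r)e^{-r}\,dr\le3\sqrt I.\tag{6.8}$$

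The derivative of $(4d-8r)e^{-r}$ is bounded by $C(1+r)e^{-r}$. So (6.8) and Jensen's inequality give the bound on $n_\tau-n_{\tau'}$.

No truncation occurs in the terms $\mathcal D_\tau$, by (6.3). Let $\bar\tau=\max\{\tau,\tau'\}$ and $f=D\phi^\mu_\tau-D\phi^\mu_{\tau'}$. Replacing $w_\tau$ by $w_{\bar\tau}$ in the double integral costs at most $C|p_\tau-p_{\tau'}|$. Symmetrizing (6.5) in $x,y$ and using (6.6), we bound what remains by

$$C\iint w_{\bar\tau}(x,y)\frac{|f(x)-f(y)|}{|x-y|}\,d\mu\,d\mu\le\frac C{\sqrt{\bar\tau}}\int|f|\,d\mu .$$

With $u=|x-z|^2/\bar\tau$ and $u'=|x-z|^2/\min\{\tau,\tau'\}$,

$$\frac{|f(x)|}{\sqrt{\bar\tau}}\le4\int\sqrt u\,(e^{-u}-e^{-u'})\,\mu(dz)\le4\int\!\!\int_u^{u'}(1+r)e^{-r}\,dr\,\mu(dz).$$

Apply (6.8) and Jensen's inequality once more. ∎

### 6.3. Proof of Theorem 3.2(a)

*Step 1: Ellipticity and $(\mathrm A_k)$(i).* Let $\psi\ge0$ vanish on $\operatorname{supp}\mu$, and let $x\in\operatorname{supp}\mu$. Then $\Delta\psi(x)\ge0$. Also $Q_{D^2\psi}(x,y)=2\psi(y)/|x-y|^2$, which is nonnegative and vanishes for $y\in\operatorname{supp}\mu$. Adding $D^2\psi$ to $g$ therefore does not decrease $a^+(x)$ and does not increase $a^-(x)$. It follows that none of $G_0$, $G_\tau$, $E_\tau$ decreases. So $h$ is elliptic.

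Next,

$$|Q_g(x,y)|\le C\|g\|_{\mathfrak q}(1+|x|^2)(1+|x-y|^2).\tag{6.9}$$

Hence $|a_g^\pm(x)-a_{g'}^\pm(x)|\le C\|g-g'\|_{\mathfrak q}(1+|x|^2)$. With (6.6), this gives (i) for each term of (6.7), uniformly in $\tau$.

*Step 2: Local estimates.* Let $g=D^2\phi$ with $\phi$ smooth and $\|D^kg\|_\infty\le r^{-k}$, where $0<r\le1$. Write $\Lambda=\Lambda_g(x)$ and $\varrho=|x-y|$. By definition,

$$|Q_g(x,y)|\le L\Lambda(1+\varrho^4).$$

Let $\phi_x$ be $\phi$ minus its tangent affine function at $x$. Then $|\phi_x(y)|\le C\Lambda\varrho^2(1+\varrho^4)$ and $|D^{k+2}\phi_x|\le r^{-k}$. On any ball of radius comparable to $r$ we have the interpolation inequality

$$r^j\|D^j\phi_x\|_\infty\le C\big(\|\phi_x\|_\infty+r^{k+2}\|D^{k+2}\phi_x\|_\infty\big),\qquad0\le j\le k+2.$$

Applied on $B(x,3r)$, it gives

$$|g|+r|Dg|\le C\Lambda\qquad\text{on }B(x,3r).\tag{6.10}$$

Applied on $B(y,r)$ when $\varrho\ge r$, it gives $|D\phi_x(y)|\le C\Lambda\varrho^2(1+\varrho^4)/r$. When $\varrho\le r$, (6.10) gives $|D\phi_x(y)|\le C\Lambda\varrho$. Differentiating (6.5), we obtain

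$$|\nabla_xQ_g|+|\nabla_yQ_g|\le\frac{C\Lambda(1+\varrho^4)}{\min\{\varrho,r\}}.\tag{6.11}$$

Moreover,

$$\big|\nabla_x\big[Q_g(x,x+z)\big]\big|\le C\Lambda/r\qquad\text{for }0<|z|\le\ell.\tag{6.12}$$

This follows from (6.10) if $|z|\le3r$, and from (6.11) otherwise.

To compare $a_g^\pm$ at points $x,x'$ with $|x-x'|\le r$, fix a competitor $y$ for $x$. If $|y-x|\le2r$, use the competitor $y+x'-x$ for $x'$ and apply (6.12). Otherwise keep $y$ and apply (6.11). This gives

$$|a_g^\pm(x)-a_g^\pm(x')|\le C\Big(\sup_{[x,x']}\Lambda_g\Big)\frac{|x-x'|}r .$$

Thus $a^\pm_g$ is locally Lipschitz, with $|\nabla a_g^\pm|\le C\Lambda_g/r$ almost everywhere.

The factor $1/\Lambda_g$ in the derivatives of the bracket cancels the factor $\Lambda_g$ in these bounds. Consequently, the integrands of $G_0$ and $G_\tau$ are $C/r$-Lipschitz. For any fixed $c>0$, the integrand of $\mathcal D_\tau$ is also $C/r$-Lipschitz when $\tau\ge cr^2$. Here we use (6.6), (6.11) and $|\nabla w_\tau|\le C/\sqrt\tau$.

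*Step 3: Small scales are inactive.* If $\ell\sqrt\tau\le r$, then (6.10) shows that the integrands of $G_0$ and $G_\tau$ differ by at most $C\sqrt\tau/r$. Since $\tau_*\le\tau+\beta_\tau$,

$$G_\tau-G_0\ge K\Big(\frac{c_0}4-\tau-\frac{C\sqrt\tau}r\Big).$$

So there is $c_1>0$, independent of $\mu$, $g$ and $r$, such that $G_\tau\ge G_0$ for $\tau\le c_1r^2$. The infimum in (6.7) may therefore be restricted to $c_1r^2\le\tau\le1$.

*Step 4: Dependence on the measure.* The functions $p_\tau$, $\beta_\tau$ and $n_\tau$ are $C/\sqrt\tau$-Lipschitz in $\mathbf d_1$. So is $\mu\mapsto\mathcal D_\tau(\mu,g^\mu_\tau)$. This follows from $\|g^\mu_\tau-g^\nu_\tau\|_\infty\le C\mathbf d_1/\sqrt\tau$ and Step 2, applied with $k=1$ and $r$ comparable to $\sqrt\tau$.

If $\tau:=\tau_*(\nu)>\tau_*(\mu)$, then $\beta_\tau(\nu)=0$, and (6.2) gives $\tau-\tau_*(\mu)\le C\mathbf d_1/\sqrt\tau$. Hence $|\tau_*(\mu)-\tau_*(\nu)|\le C\mathbf d_1^{2/3}$.

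Combining these bounds with Steps 2 and 3 and the boundedness of $H$, we find

$$|H(\mu,g)-H(\nu,g)|\le C\min\{1,\ \mathbf d_1(\mu,\nu)/r\}^{1/2}.\tag{6.13}$$

Take $r^{-k}=1+\|D^kg\|_\infty$. By (2.1), $\mathbf d_1/r\le C(z^{1/k}+z)$ with $z=r^{-k}\mathbf d_k$. The linear term of (3.2) changes by at most $C\|g\|_{C^k}\mathbf d_k$. This proves $(\mathrm A_k)$(ii) for every $k$.

*Step 5: Continuity and the assumptions of [4].* For continuous $g$, (6.9) shows that $a^\pm_g$ is continuous. Thus the terms in (6.7) are continuous in $(\tau,\mu)$ for $\tau>0$. As $\tau\to0$, the integrand of $G_\tau$ converges locally uniformly to that of $G_0$. So $G_\tau\ge G_0$ for small $\tau$, uniformly over compact sets of measures. Hence $H(\cdot,g)$ is continuous, and (i) gives joint continuity of $h$.

Parts (i) and (iii) of [4, Assumption 3.1] are now clear. Part (ii) compares $h(\mu,g,X)$ with $h(\nu,g,Y)$ for $X\le Y$. There $g$ is a Hessian with $\|g\|_{C^1}\le C\rho_F(\mu,\nu)/\epsilon$, by [4, Lemmas 5.2 and 5.3], and $\rho_F(\mu,\nu)/\epsilon$ is bounded. The required estimate is

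$$h(\mu,g,X)-h(\nu,g,Y)\le\omega(\rho_F(\mu,\nu))\,(1+M_2(\mu))$$

for a modulus $\omega$. By (6.13) with $k=1$, the left side is at most $C\min\{1,\mathbf d_1\}^{1/2}$. Suppose $\rho_F\le1$. Cutting off a Lipschitz function at radius $1/\eta$ and mollifying it at scale $\eta$ gives

$$\mathbf d_1(\mu,\nu)\le|m(\mu)-m(\nu)|+\mathbf d_1(\mathcal S_0\mu,\mathcal S_0\nu)\le C\eta(1+M_2(\mu))+C_\eta\,\rho_F(\mu,\nu)$$

for every $\eta\in(0,1)$. Optimizing in $\eta$ gives the required estimate. ∎

### 6.4. Proof of Theorem 3.2(c)

Boundedness and the terminal condition are immediate. Fix $(t,\mu)$ with $t<T$, and let $\dot\kappa$ be the value of $\kappa'$ at $\frac{T-t}{8T}-\operatorname{Tr}V(\mu)$. Then

$$-\partial_tv_\kappa=\frac{\dot\kappa}{8T}=2(A-d)\dot\kappa,\qquad\frac{\delta v_\kappa}{\delta\mu}=\phi^\mu_{\tau_*}-\dot\kappa\,|x-m(\mu)|^2 .$$

The Hessian of this linear derivative is $g^*=g^\mu_{\tau_*}-2\dot\kappa I$. We have $2d|\dot\kappa|\le c_0/16$ and $|g^*|\le5$, so no truncation occurs at $g^*$.

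*Step 1: Test functions.* Suppose $v_\kappa-\varphi$ has a local maximum at $(t,\mu)$. Then $-\partial_t\varphi\le2(A-d)\dot\kappa$. Translation invariance of $v_\kappa$ gives $\mathcal H\varphi\ge0$. Normalize

$$\psi=\frac{\delta\varphi}{\delta\mu}-\frac{\delta v_\kappa}{\delta\mu}$$

so that $\int\psi\,d\mu=0$. Perturbing $\mu$ towards Dirac masses shows that $\psi\ge0$, so $\psi$ vanishes on $\operatorname{supp}\mu$. We have $D_{x\mu}\varphi=g^*+D^2\psi$. At a local minimum all these inequalities are reversed.

*Step 2: The terms $E_\tau$.* Let $E_*=2A\dot\kappa-n_{\tau_*}$, so that $|E_*|\le B$. We have

$$\mathcal D_\tau(\mu,g^*)=\mathcal D_\tau(\mu,g^\mu_{\tau_*})+2\dot\kappa\,\frac{p_1-p_\tau}{\max\{\frac14,\,p_1-p_\tau\}} .$$

If $\dot\kappa\ne0$, then $\operatorname{Tr}V(\mu)\le\frac18$, and so $p_1\ge q_1\ge1-2\operatorname{Tr}V(\mu)\ge\frac34$. Since $p_\tau\le\frac12+\beta_\tau$, the last fraction lies in $[1-4\beta_\tau,1]$. Lemma 6.2 and (6.2) now give

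$$E_\tau(\mu,g^*)\ge E_*+(K-C_2)\sqrt{\beta_\tau}\qquad\text{for all }\tau\in(0,1],\tag{6.14}$$

with $C_2$ independent of $K$. If $\mu\notin\Sigma$, then $E_{\tau_*}(\mu,g^*)=E_*$. We fix $K\ge8B/c_0$ so that $K-C_2$ exceeds the constant $C$ in Lemma 6.1(b).

*Step 3: The case $\mu\notin\Sigma$.* By Lemma 6.1(a),

$$G_0(\mu,g^*)\ge K\Big(c_0-\frac{c_0}{16}-\frac{c_0}2\Big)\ge B .$$

By (6.3) and (6.5), $|Q_{g^\mu_\tau}(x,x+\ell\sqrt\tau\,\mathbf e_i)|\le8/\ell$. Hence

$$G_{\tau_*}(\mu,g^*)\le K\Big(\frac{c_0}{16}+\frac{c_0}{16}-\frac{c_0}4\Big)\le-B .$$

Together with (6.14), this shows that $H(\mu,g^*)=E_*$. Therefore

$$h(\mu,g^*,0)=n_{\tau_*}-2d\dot\kappa+E_*=2(A-d)\dot\kappa .$$

Both viscosity inequalities follow from Step 1 and ellipticity.

*Step 4: The case $\mu\in\Sigma$.* Now $g^*=-2\dot\kappa I$. We have

$$H(\mu,g^*)\le G_0(\mu,g^*)=K\Big(-2d\dot\kappa-\frac{c_0}2\Big)\le-B\le2A\dot\kappa .$$

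So $h(\mu,g^*,0)\le2(A-d)\dot\kappa$, and ellipticity gives the supersolution inequality.

For the subsolution inequality, let $\varphi$ and $\psi$ be as in Step 1, and put $g=g^*+D^2\psi$. The function

$$\varphi(t,\cdot)-\kappa\Big(\frac{T-t}{8T}-\operatorname{Tr}V(\cdot)\Big)$$

touches $N$ from above at $\mu$, up to a constant. Its linear derivative there is $\psi$, so Lemma 6.1(b) applies. Using ellipticity of $E_\tau$, (6.14) and $\beta_\tau\ge p_0-\frac12$, we get for every $\tau\in(0,1]$

$$\int\operatorname{Tr}g\,d\mu+E_\tau(\mu,g)\ge-2d\dot\kappa+n_0-C\sqrt{p_0-\tfrac12}+2A\dot\kappa-n_0+(K-C_2)\sqrt{\beta_\tau}\ge2(A-d)\dot\kappa .$$

For $x\in\operatorname{supp}\mu$, monotonicity of the bracket gives

$$\langle\operatorname{Tr}g(x)\rangle_{g,x}\ge[\operatorname{Tr}g(x)]\ge-2d\dot\kappa+\min\{1,\Delta\psi(x)\}.$$

By Lemma 6.1(b), $G_0(\mu,g)\ge K(c_0-\frac{c_0}{16}-\frac{c_0}2)\ge B$. Hence

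$$\int\operatorname{Tr}g\,d\mu+G_0(\mu,g)\ge-2d\dot\kappa+B\ge2(A-d)\dot\kappa .$$

By (6.7) and $\mathcal H\varphi\ge0$, we conclude that $h(\mu,g,\mathcal H\varphi)\ge2(A-d)\dot\kappa\ge-\partial_t\varphi$. This completes the proof of Theorem 3.2. ∎
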